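# Reconstruction and Enumeration of Monotone Boolean Functions with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone Boolean functions that respect a known partial order of priorities on their $n$ variables. Let $h_i$ be the height of variable $i$ in this order, and let $W=\sqrt{2/\pi}\,2^n/\sqrt{\sum h_i^2}$. For every priority order, the worst-case number of queries needed for reconstruction and the binary logarithm of the size of the class both have order $W$. Under a no-bottleneck condition they are $(2+o(1))W$ and $(1+o(1))W$, respectively. The condition holds whenever $\sum h_i^2/n\to\infty$, and it cannot be omitted. In particular, the number of regular Boolean functions, or shifted simplicial complexes, is $2^{(\sqrt{6/\pi}+o(1))2^n/n^{3/2}}$, and almost all of these functions are close to a single threshold function. Both problems are also solved, in the same asymptotic sense, for shifted $k$-uniform families when $\min(k,n-k)\to\infty$.

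**Key words:** monotone Boolean function, reconstruction, priority order, regular function, shifted family, Dedekind's problem.

## 1. Introduction

The incompatible subsets of a system of $n$ constraints are the units of a monotone Boolean function (MBF). Two classical theorems measure how hard it is to recover such a function by testing subsets. Hansel (1966) proved that the worst-case number of tests is the size of the two middle layers of the cube. Kleitman (1969) proved that the binary logarithm of the number of MBFs is asymptotic to the size of one middle layer.

Aslanyan, Katona and Sahakyan (2024) proposed using priorities among the constraints to make recognition cheaper. In their KK-MBF class the priorities act lexicographically on each layer, and $O(n^2)$ queries suffice. The lexicographic rule is very strong. Often we know only, for certain pairs $i,j$, that exchanging constraint $j$ for constraint $i$ never makes an incompatible set compatible. The objective of this paper is to determine how much such knowledge is worth, for an arbitrary partial order of priorities.

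For a linear order we obtain the *regular* functions, a class containing KK-MBF. Their sets of zeros are the shifted complexes of shadow minimization theory. The nonconstant ones are the complete simple games of voting theory, whose enumeration is known as Dedekind's problem for complete simple games (Kurz and Tautenhahn, 2013). The underlying poset has width $W_n\sim\sqrt{6/\pi}\,2^n/n^{3/2}$ by the Sperner theorem of Stanley (1980). Hence there are at least $2^{W_n}$ regular functions (see Peled and Simeone, 1985; Krohn and Sudhölter, 1995). Bisection along the chains of a minimum chain partition uses $O(W_n\log n)$ queries, which also bounds the logarithm of the number of functions. We know of no better published upper bounds. Boros et al. (1997) give a recognition algorithm polynomial in the output size. Linial and Saks (1985) show that, in every poset, the two quantities agree up to a constant factor.

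We remove the logarithmic gap and find both leading constants. This is a special case of a result for all priority orders: the order of magnitude depends only on the heights of the variables, and so do the constants when the order has no bottleneck.

The main tool is a flow through the cube whose divergence is a linear function of the variables. For a linear order and for a single layer, its weights are those of the $\mathfrak{sl}_2$ operators of Proctor (1982). Bounding comparable pairs by random chains and then counting by the method of Kleitman and Winston (1982) is an established approach (Balogh et al., 2016; Noel et al., 2018). Flows have also been used to count antichains in grids (Falgas-Ravry et al., 2023; arXiv:2612.40703). Here we construct a flow for every priority order, treat the vertices where it is far from uniform, and use it to obtain an asymptotically optimal recognition procedure.

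Section 2 gives the definitions. Section 3 treats recognition. Section 4 treats the cardinality of the class and its typical member. Regular functions and shifted uniform families are considered in Section 5, which is followed by concluding remarks.

## 2. Preliminaries

### 2.1. Monotone Function Recognition

Let $V$ be a finite poset. We write $N(V)$ for the number of monotone functions $f:V\to\{0,1\}$. The *Shannon complexity* $Q(V)$ is the least worst-case number of adaptive queries to values of $f$ that identify $f$. Clearly $\log_2N(V)\le Q(V)$.

During recognition, a vertex is *determined* if it is at most a queried zero or at least a queried unit. The value at an upper zero or a lower unit can be changed without destroying monotonicity. These vertices therefore belong to every resolving set of $f$, that is, every procedure must query them. Also, every assignment of values on an antichain extends to a monotone function.

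For the cube $B^n=\{0,1\}^n$ with the componentwise order, Hansel's theorem states that
$$Q(B^n)=\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}=O(2^n/\sqrt n).$$

Throughout, all implied constants are absolute, and "small" means below a suitable positive absolute constant.

### 2.2. Monotone Boolean Functions with Priorities

Let $\Pi$ be a strict partial order $\prec$ on $[n]=\{1,\dots,n\}$, known to the recognition procedure.

**Definition 1.** An MBF $f$ is a *$\Pi$-MBF* if $f(x)\le f(x-e_j+e_i)$ whenever $j\prec i$, $x_j=1$ and $x_i=0$. Here $e_i$ is the $i$-th unit vector.

The *height* $h_i$ is the largest number of elements in a chain of $\Pi$ with top element $i$. Put
$$S(x)=\sum_i h_i\left(x_i-\tfrac12\right),\qquad \sigma^2=\tfrac14\sum_i h_i^2,\qquad W=\frac{2^n}{\sigma\sqrt{2\pi}}.$$
Changing a 0 to 1 increases $S$, and so does the exchange in Definition 1. These operations therefore generate a partial order on $B^n$, whose monotone functions are exactly the $\Pi$-MBFs. We denote its two parameters by $N(\Pi)$ and $Q(\Pi)$.

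**Definition 2.** For each $i$ with $h_i>1$, choose a parent $p(i)\prec i$ of height $h_i-1$. In the resulting forest, let $c_i$ be the sum of $h_j$ over $i$ and all its descendants $j$. The *bottleneck ratio* is
$$\theta=\frac{\max_i c_i}{\sum_i h_i^2}.$$
We put $\varepsilon=\sqrt{\theta\ln(2/\theta)}$.

All statements below hold for every choice of the forest. The no-bottleneck condition is $\theta\to0$.

Element $j$ has $h_j$ ancestors, counting itself, so $\sum c_i=4\sigma^2$. If $H=\max h_i$, then $H^2/2\le\max c_i\le\sum h_i\le2\sigma\sqrt n$. Consequently,
$$\frac1n\le\theta\le\frac{\sqrt n}{2\sigma},\qquad \frac H\sigma\le\sqrt{8\theta},\qquad \sigma\le n^{3/2}.\tag{1}$$
In particular, $\sum h_i^2/n\to\infty$ implies $\theta\to0$.

### 2.3. Probabilistic Estimates

We use two bounded difference inequalities (see McDiarmid, 1989). If a function $g$ of independent variables changes by at most $d_i$ when the $i$-th variable changes, then
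$$\Pr(|g-\mathbb Eg|\ge s)\le2\exp\Big(-2s^2\big/\sum d_i^2\Big).\tag{2}$$
If a function $g$ of a uniform $k$-subset changes by at most $d$ when one element is replaced, then Azuma's inequality gives
$$\Pr(|g-\mathbb Eg|\ge s)\le2\exp\big(-s^2/(2kd^2)\big).\tag{3}$$

For uniform $x\in B^n$, the distribution function of $S/\sigma$ is within $O(H/\sigma)$ of the standard normal one, both uniformly and in $L^1$. This is the Berry–Esseen theorem (see Chen et al., 2011). By (1),
$$\mathbb E|S|=\big(\sqrt{2/\pi}+O(\sqrt\theta)\big)\sigma,\qquad \Pr(|S|\le t\sigma)\le t+O(\sqrt\theta)\quad(t\ge0).\tag{4}$$

## 3. Π-MBF Recognition

We formulate the method for a general poset, since it will be used again in Section 5.

### 3.1. Introduction to Balanced Flows

**Definition 3.** A *balanced flow* on $V$ consists of a function $S:V\to\mathbb R$ and weights $F(x,y)\ge0$ such that:

1. the values of $S$ differ by integers, and $x<y$ implies $S(x)<S(y)$;
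2. $F(x,y)>0$ only if $x<y$ and $S(y)=S(x)+1$;
3. $\operatorname{out}(x)-\operatorname{in}(x)=-S(x)$ for every $x$, where $\operatorname{out}(x)=\sum_yF(x,y)$ and $\operatorname{in}(x)=\sum_zF(z,x)$.

A *level* is the set of vertices with a given value of $S$. Every level is an antichain. Condition 3 implies $\sum_xS(x)=0$, and we put
$$\Omega=\sum_{S(x)>0}S(x)=\sum_{S(x)<0}|S(x)|.$$
If $Z$ is a down-set, then no flow enters $Z$. Summing condition 3 over $Z$ gives
$$\sum_{x\in Z,\ y\notin Z}F(x,y)=-\sum_{x\in Z}S(x).\tag{5}$$

We now define the flow of a priority order. If $i$ is a root of the forest and $x_i=0$, give the pair $(x,x+e_i)$ weight $c_i/2$. If $i$ is not a root, $x_{p(i)}=1$ and $x_i=0$, give the pair $(x,x-e_{p(i)}+e_i)$ weight $c_i$.

**Proposition 1.** *These weights, with $S$ as in Section 2.2, form a balanced flow. Each of the functions $\operatorname{in}$ and $\operatorname{out}$ has mean $\sigma^2$, is at most $4\sigma^2$, and changes by at most $c_i$ when $x_i$ changes.*

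*Proof.* With the convention $x_{p(i)}=1/2$ for a root $i$,
$$\operatorname{out}(x)=\sum_ic_ix_{p(i)}(1-x_i),\qquad \operatorname{in}(x)=\sum_ic_i(1-x_{p(i)})x_i.$$
Since $c_i-\sum_{p(j)=i}c_j=h_i$, their difference is
$$\sum_ic_i\Big(\big(x_{p(i)}-\tfrac12\big)-\big(x_i-\tfrac12\big)\Big)=-S(x).$$
The means and upper bounds follow from $\sum c_i=4\sigma^2$. The coefficient of $x_i$ in $\operatorname{out}(x)$ is $-c_ix_{p(i)}+\sum_{p(j)=i}c_j(1-x_j)$, which lies in $[-c_i,c_i]$. The function $\operatorname{in}$ is treated in the same way. ∎

Every balanced flow defines a measure on chains. Put $m(x)=\max(\operatorname{in}(x),\operatorname{out}(x))$. Start mass $|S(x)|$ at every vertex with $S(x)<0$. From a vertex $z$, move to $y$ with probability $F(z,y)/m(z)$, and stop with the remaining probability.

The total mass is $\Omega$. Since $m(x)=\operatorname{in}(x)+\max(0,-S(x))$, induction over the levels shows that the chains through $x$ have mass $m(x)$, and those using the step $(x,y)$ have mass $F(x,y)$. Let $\Omega(A)$ denote the mass of the chains meeting a set $A$.

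**Definition 4.** Fix $M>0$, $0<\delta\le1/3$ and $\lambda>0$. A vertex $x$ is *typical* if $\operatorname{in}(x)$ and $\operatorname{out}(x)$ lie in $[(1-\delta)M,(1+\delta)M]$, and $F(z,x)\le\lambda\operatorname{out}(z)$ for all $z$.

**Proposition 2.** *Let $U$ be a set of typical vertices, and let $v>0$ satisfy*
$$v\ge\frac{\Omega(U)}{(1-\delta)M}.\tag{6}$$
*If $D\ge0$ and $A\subseteq U$ contains at most $D|A|$ pairs $x<y$, then $|A|\le(1+4\lambda D)v$.*

*Proof.* Assume $A\neq\emptyset$, and let $X$ be the number of vertices of $A$ on a chain. Integrating over the chains,
$$I:=\int X=\sum_{x\in A}m(x)\ge(1-\delta)M|A|.$$
Let $x<y$ belong to $A$. A chain through $x$ contains at most one vertex on the level just below $y$. From there it moves to $y$ with probability at most $\lambda$. Thus the chains through both $x$ and $y$ have mass at most $\lambda(1+\delta)M$, and
$$\int X^2\le I+2D|A|\lambda(1+\delta)M\le(1+4\lambda D)I.$$
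The Cauchy–Schwarz inequality gives $I^2\le\Omega(A)\int X^2$. Hence $I\le(1+4\lambda D)\Omega(U)$, and the claim follows. ∎

### 3.2. Identification: Main Procedures

The main procedure always queries a vertex with many undetermined vertices on both sides of it.

**Proposition 3.** *Let $U$ and $v$ be as in Proposition 2, with $|U|\ge\lambda v$. A monotone function can be determined on all but $(2+\lambda)v$ vertices of $U$ by at most*
$$1+8\lambda v\ln\frac{|U|}{\lambda v}$$
*queries.*

*Proof.* Let $A$ be the currently undetermined part of $U$. For $x\in A$, let $a(x)$ and $b(x)$ count the vertices of $A$ strictly above and strictly below $x$. Query a vertex maximizing $\min(a(x),b(x))$, and call this maximum $D$. Either answer removes more than $D$ vertices from $A$.

The set $A$ is the union of $A_1=\{x:a(x)\le D\}$ and $A_2=\{x:b(x)\le D\}$. Each $A_i$ contains at most $D|A_i|$ comparable pairs. Proposition 2 gives $|A|\le2(1+4\lambda D)v$, so
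$$D\ge\frac{|A|-2v}{8\lambda v}.$$
While the excess $|A|-2v$ is positive, each query therefore multiplies it by at most $\exp(-1/(8\lambda v))$. We stop when it is at most $\lambda v$. ∎

Atypical vertices may be far too numerous to query individually. They are handled by a preliminary procedure.

**Definition 5.** Put $w=\Omega/M$. The flow is *admissible* for $(M,\delta,\lambda)$ if:

1. $\operatorname{in}(x),\operatorname{out}(x)\le4M$ for all $x$, and $\lambda w\ge1$;
2. some procedure with at most $\lambda w$ queries always leaves at most $\lambda^{-6}w$ vertices undetermined, all of them typical.

**Proposition 4.** *If $\theta$ is small, the flow of $\Pi$ is admissible for*
$$M=\sigma^2,\qquad\delta=16\sqrt{\theta\ln(1/\theta)},\qquad\lambda=8\theta.$$
*Moreover, $w=(1+O(\sqrt\theta))W$.*

*Proof.* We have $\Omega=2^{n-1}\mathbb E|S|$, so (4) gives the estimate of $w$. By (1), $n\ge1/\theta$ is large, and
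$$2^n/\sqrt n=O(w/\theta),\qquad2^n=O(n^{3/2}w).\tag{7}$$
Together with Proposition 1, this gives condition 1.

Suppose that $\operatorname{in}(x)$ and $\operatorname{out}(x)$ are within $\delta M$ of $M$. If $F(z,x)>0$, then $z$ and $x$ differ in at most two coordinates. Since $\max c_i=4\theta M$,
$$\operatorname{out}(z)\ge(1-\delta-8\theta)M\ge M/2,\qquad F(z,x)\le4\theta M\le\lambda\operatorname{out}(z).$$
So every such $x$ is typical.

*Step 1: determining the atypical vertices.* Split $B^n$ into subcubes by fixing the $\lfloor n/2\rfloor$ variables with the largest $c_i$. Call a subcube *bad* if the average over it of $\operatorname{in}$ or of $\operatorname{out}$ differs from $M$ by more than $\delta M/2$. Since $\sum c_i^2\le16\theta M^2$, inequality (2) bounds the fraction of bad subcubes by
$$4\exp(-\delta^2/(32\theta))=4\theta^8.$$
Apply Hansel's algorithm in each bad subcube. By (7), the total cost is $O(\theta^82^n/\sqrt n)=O(\theta^7w)$.

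Each free variable has $c_i\le8M/n$, so the sum of $c_i^2$ over the free variables is at most $32M^2/n$. By (2), the fraction of atypical vertices in any other subcube is at most
$$4\exp(-\delta^2n/64)\le4n^{-4}.$$
Here we used $\theta\ln(1/\theta)\ge(\ln n)/n$, which holds for $1/n\le\theta\le1/e$. Query all these vertices, at cost $O(n^{-5/2}w)$. For small $\theta$, Step 1 uses at most $\theta w$ queries.

*Step 2: reducing the number of undetermined vertices.* If $\theta\le n^{-1/3}$, then $2^n=O(\theta^{-9/2}w)$ is already at most $\lambda^{-6}w$.

Otherwise we use the flow of the empty priority order, for which $\operatorname{in}(x)=|x|/2$ and $\operatorname{out}(x)=(n-|x|)/2$, where $|x|=\sum x_i$. The vertices with $n/3\le|x|\le2n/3$ are typical for this flow with parameters $(n/4,1/3,3/n)$. Its total mass is at most $2^n\sqrt n/4$, so (6) holds with $v=2^{n+1}/\sqrt n$.

By (2), at most $2^{n+1}e^{-n/18}$ vertices lie outside this range. Query them, and apply Proposition 3 to the rest. The cost is
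$$O\big(2^nn^{-3/2}\ln n\big)=O\Big(\frac{w\ln n}{\theta n}\Big),$$
which is at most $\theta w$ because $\theta^2n>n^{1/3}$. There remain $O(2^n/\sqrt n)=O(w/\theta)$ undetermined vertices. This proves condition 2. ∎

### 3.3. Resolving Sets and the Shannon Complexity

The *central levels* $L_0,L_1$ are those with $S=\rho$ and $S=\rho+1$, where $-1<\rho\le0$. For an admissible flow, put $\eta=\delta+\lambda\ln^2(1/\lambda)$.

**Proposition 5.** *Suppose that $V$ has an admissible flow with small $\delta$ and $\lambda$. Then:*

*(a) $O(\eta w)$ queries suffice to leave at most $(2+O(\eta))w$ vertices undetermined, all of them typical;*

*(b) each central level has at least $(1-O(\eta))w$ vertices;*

*(c) $Q(V)=(2+O(\eta))w$.*

*Proof.* (a) Run the procedure of Definition 5. If more than $2w$ vertices remain undetermined, apply Proposition 3 to them with $v=w/(1-\delta)$. The total cost is $O(\lambda w\ln(1/\lambda))$.

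(b) The preliminary procedure determines all atypical vertices. All patterns of values occur on a level, so each level has at most $\lambda w$ atypical vertices. By (5), the total flow from $L_0$ to $L_1$ is $\Omega$. Therefore
$$Mw=\Omega\le(1+\delta)M|L_i|+4M\lambda w\qquad(i=0,1).$$

(c) For the upper bound, query all vertices left in (a). For the lower bound, take the function that equals 1 exactly where $S>0$. All vertices of $L_0$ are its upper zeros, and all vertices of $L_1$ are its lower units. ∎

**Theorem 1.** *For every priority order $\Pi$, we have $Q(\Pi)=\Theta(W)$ and*
$$Q(\Pi)=(2+O(\varepsilon))W.$$
*Both estimates remain valid if the unknown $\Pi$-MBF is also promised to be a threshold function.*

*Proof.* For small $\theta$, combine Propositions 4 and 5, noting that $\eta=O(\varepsilon)$.

Now let $\theta$ exceed a positive constant. Then $\varepsilon$ is also bounded below, so it suffices to show $Q(\Pi)=\Theta(W)$. By (1), $\sigma=O(\sqrt n)$, and Hansel's theorem gives $Q(\Pi)=O(W)$. By Chebyshev's inequality, at least three quarters of the vertices satisfy $|S|\le2\sigma$. Since $\sigma\ge1/2$, some level has at least $2^n/(8\sigma)$ vertices. Hence
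$$Q(\Pi)\ge\log_2N(\Pi)\ge2^n/(8\sigma).\tag{8}$$

For the last assertion, fix a level $S=r$ and consider the threshold function defined by $S(y)>r$. Let $d(x,y)$ be the Hamming distance, which is affine in $y$ for fixed $x$. Changing the value at one vertex $x$ with $S(x)=r$ gives the function defined by
$$S(y)-d(x,y)/(2n)\ge r.$$
Changing it at one vertex with $S(x)=r+1$ gives the function defined by
$$S(y)+d(x,y)/(2n)>r+1.$$
Both are threshold $\Pi$-MBFs. So the two levels must still be queried in full, and the lower bounds persist. ∎

## 4. Cardinality of the Π-MBF Class

Theorem 1 bounds $\log_2N(\Pi)$ by about $2W$. We remove the factor 2 by the argument of Kleitman and Winston.

**Proposition 6.** *Let $U$ and $v$ be as in Proposition 2. Suppose that $|U|\le3v$, $\lambda v\ge1$ and $\lambda$ is small. Then the monotone functions have at most $2^{(1+O(\lambda\ln^2(1/\lambda)))v}$ different restrictions to $U$.*

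*Proof.* Start with $A=U$. While $|A|>(1+\lambda)v$, choose the vertex $x\in A$ with the most vertices of $A$ above it, breaking ties by a fixed order. Record $f(x)$. If $f(x)=0$, delete $x$ from $A$. If $f(x)=1$, delete $x$ and all vertices above it.

By Proposition 2, at least $(|A|-v)/(4\lambda v)$ vertices of $A$ lie above $x$. Each recorded 1 therefore multiplies $|A|-v$ by at most $\exp(-1/(4\lambda v))$. So the record contains at most $t=1+4\lambda v\ln(2/\lambda)$ ones.

The record has length at most $3v$, and the positions of its ones determine the whole process. There are thus at most $(3ev/t)^t$ records. Each fixes the final set $A$ and the values on $U\setminus A$. At most $2^{(1+\lambda)v}$ choices remain on $A$. ∎

**Proposition 7.** *Under the assumptions of Proposition 5, $\log_2N(V)=(1+O(\eta))w$.*

*Proof.* The procedure of Proposition 5(a) has $2^{O(\eta w)}$ possible outcomes. For each of them, apply Proposition 6 to the undetermined set, with $v=w/(1-\delta)$. Conversely, $N(V)\ge2^{|L_0|}$, and Proposition 5(b) applies. ∎

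**Theorem 2.** *For every priority order $\Pi$, we have $\log_2N(\Pi)=\Theta(W)$ and*
$$\log_2N(\Pi)=(1+O(\varepsilon))W.$$

*Proof.* For small $\theta$, use Propositions 4 and 7. Otherwise use (8) and Theorem 1. ∎

The flow also identifies the typical member of the class. Let $f_\Pi$ be the threshold function that equals 1 exactly when $\sum h_ix_i>\frac12\sum h_i$.

**Theorem 3.** *For $0<\gamma\le1$, the number of $\Pi$-MBFs that differ from $f_\Pi$ on at least $\gamma2^n$ vertices is at most*
$$2^{(1-\gamma^2/4+O(\varepsilon))W}.$$
*Consequently, when $\theta\to0$, almost all $\Pi$-MBFs differ from $f_\Pi$ on only $O(\sqrt\varepsilon\,2^n)$ vertices.*

*Proof.* By Theorem 2, we may assume that $\theta$ is small and $\gamma^2\ge\varepsilon$. Then (4) gives $\Pr(|S|\le\gamma\sigma/4)\le\gamma/2$. Since $\Omega\le2^{n-1}\sigma$, each function $f$ being counted satisfies
$$\sum_{f(x)\ne f_\Pi(x)}|S(x)|\ge\gamma^2\sigma2^n/8\ge\gamma^2\Omega/4.$$

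Run the procedure of Proposition 5(a) on $f$. Let $Z$ be the down-set of determined zeros and $U$ the undetermined set. A chain meeting $U$ either starts in $U$, or starts in $Z$ and leaves it. By (5),
$$\Omega(U)\le\sum_{U}|S|-\sum_{Z}S\le2\sum_{U}|S|-\sum_{f=0}S=2\sum_{U}|S|+\Omega-\sum_{f\ne f_\Pi}|S|.$$
On $U$ we have $|S|=|\operatorname{out}-\operatorname{in}|\le2\delta M$. Also $|U|\le(2+O(\varepsilon))w$. Hence
$$\Omega(U)\le(1-\gamma^2/4+O(\varepsilon))\Omega.$$

Proposition 6 now applies with $v=(1-\gamma^2/4+C\varepsilon)w$ for a large constant $C$; note that $v\ge3w/4$, so $|U|\le3v$. Summing over the $2^{O(\varepsilon w)}$ outcomes proves the bound. For the last assertion, take $\gamma$ to be a large multiple of $\sqrt\varepsilon$ and compare with Theorem 2. ∎

## 5. Special Cases

### 5.1. Regular Functions and Priority Classes

For the linear order $1\prec2\prec\dots\prec n$, we have $h_i=i$ and $\theta=3/(2n+1)$. Theorems 1–3 give the following.

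**Corollary 1.** *Let $R_n$ be the number of regular Boolean functions of $n\ge2$ variables, for a fixed known order of the variables. Let $Q_n$ be their Shannon complexity. Then*
$$\log_2R_n=\Big(1+O\Big(\sqrt{\tfrac{\ln n}n}\Big)\Big)\sqrt{\frac6\pi}\,\frac{2^n}{n^{3/2}},\qquad Q_n=\Big(2+O\Big(\sqrt{\tfrac{\ln n}n}\Big)\Big)\sqrt{\frac6\pi}\,\frac{2^n}{n^{3/2}}.$$
*The second formula also holds for regular threshold functions. Almost all regular functions agree with the threshold function $\sum ix_i>n(n+1)/4$ on all but $o(2^n)$ vertices.*

Thus a complete ranking divides Hansel's complexity by $(1+o(1))n/\sqrt3$. The ranking has to be known. Otherwise every monotone threshold function is a candidate, and the last part of the proof of Theorem 1, applied to the empty order, forces Hansel's full number of queries.

Between the two extremes, divide the constraints into $t$ linearly ordered priority classes of equal size. A forest of disjoint paths gives $\theta\le3/(2n)$. The exponent in Kleitman's theorem and the complexity in Hansel's theorem are then both divided by $(1+o(1))\sqrt{(t+1)(2t+1)/6}$, uniformly over the divisors $t$ of $n$.

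### 5.2. Shifted Families on One Layer

Let $V_{n,k}$ consist of the $k$-subsets of $[n]$, ordered by componentwise comparison of their increasing lists of elements. Replacing an element by a larger one moves a set up in this order. The sets of zeros of monotone functions on $V_{n,k}$ are exactly the shifted $k$-uniform families. Let $W_{n,k}$ be the largest number of $k$-subsets of $[n]$ having the same sum.

**Theorem 4.** *For all sufficiently large $k$ and all $n\ge2k$,*
$$\log_2N(V_{n,k})=\Big(1+O\Big(\sqrt{\tfrac{\ln k}k}\Big)\Big)W_{n,k},\qquad Q(V_{n,k})=\Big(2+O\Big(\sqrt{\tfrac{\ln k}k}\Big)\Big)W_{n,k}.$$
*As $k\to\infty$, we have $W_{n,k}\sim\binom nk\sqrt{6/(\pi nk(n-k))}$.*

Complementation reverses the order, so the case $k>n/2$ follows on replacing $k$ by $n-k$.

*Proof.* Identify sets with their characteristic vectors. Give the replacement of $i$ by $i+1$ the weight $b_i=i(n-i)/2$. Then
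$$\operatorname{out}(x)=\sum_{i<n}b_ix_i(1-x_{i+1}),\qquad\operatorname{in}(x)=\sum_{i<n}b_i(1-x_i)x_{i+1}.$$
Since $b_i-b_{i-1}=(n+1)/2-i$, this is a balanced flow for $S(x)=\sum_i(i-(n+1)/2)x_i$. The means of $\operatorname{in}$ and $\operatorname{out}$, and the variance of $S$, all equal
$$M=k(n-k)(n+1)/12\ge kn^2/24.$$
By (3), $\mathbb ES^4=O(M^2)$, so Hölder's inequality gives $\mathbb E|S|=\Theta(\sqrt M)$. Consequently,
$$w=\Theta\Big(\binom nk\Big/(n\sqrt k)\Big),\qquad n\binom n{k-2}=O(k^{5/2}w).\tag{9}$$

We check admissibility for $\delta=34\sqrt{(\ln k)/k}$ and $\lambda=6/k$. Each $b_i$ is at most $3M/k$, so $\operatorname{in},\operatorname{out}\le3M$. With (9), this gives condition 1 of Definition 5.

The formulas for $\operatorname{in}$ and $\operatorname{out}$ make sense for sets of any size. Inserting or deleting one element changes each by at most $3M/k$. As in Proposition 4, a $k$-set is therefore typical whenever both values are within $\delta M$ of $M$.

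We need one elementary procedure. For a fixed $(k-2)$-set $z$, all values $f(z\cup\{a,b\})$ can be determined with at most $n$ queries. Keep a list of candidates, initially $[n]\setminus z$, and query the pair formed by its least element $a$ and its greatest element $b$. The answer 0 settles all remaining pairs containing $a$, and we discard $a$. The answer 1 does the same for $b$.

*Step 1: determining the atypical vertices.* Let $x$ be atypical, and let $z\subset x$ have size $k-2$. Passing from $x$ to $z$ changes $\operatorname{in}$ and $\operatorname{out}$ by at most $6M/k$. Their means over $(k-2)$-sets are also within $6M/k$ of $M$. So one of the two values at $z$ differs from its mean by at least $\delta M/2$.

By (3) with $d=6M/k$, the fraction of $(k-2)$-sets with this property is at most $4\exp(-\delta^2k/288)\le4k^{-4}$. Apply the elementary procedure to each of them. By (9), all atypical vertices are determined at cost $O(k^{-3/2}w)$.

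*Step 2: reducing the number of undetermined vertices.* Encode $\{i_1<\dots<i_k\}$ by the nondecreasing sequence $y_j=i_j-j$, with entries in $\{0,\dots,n-k\}$. Let $G$ consist of the even numbers in this range, together with $n-k$. The sequences with entries in $G$ form a copy of $V_{n',k}$, where $n'=k+\lceil(n-k)/2\rceil\le4n/5$. The elementary procedure determines this whole copy at cost at most
$$n'\binom{n'}{k-2}=O\big((4/5)^kk^{5/2}w\big).$$

Let $y^-$ and $y^+$ be obtained by rounding the entries of $y$ down and up to $G$. If $y$ is still undetermined, then $f(y^-)=0$ and $f(y^+)=1$. If $u=y+(j,\dots,j)$ with $j\ge2$, then $y^+\le u^-$, so $y$ and $u$ cannot both be undetermined. Each class of translates therefore contains at most two undetermined vertices. There are $\binom{n-1}{k-1}=O(k^{3/2}w)$ such classes.

For large $k$, the two steps cost at most $\lambda w$ and leave at most $\lambda^{-6}w$ vertices. The flow is thus admissible, and Propositions 5 and 7 apply with $\eta=O(\sqrt{(\ln k)/k})$. Since $|L_0|\le W_{n,k}\le\log_2N(V_{n,k})$, we also get $W_{n,k}=(1+O(\eta))w$.

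Finally, $S/\sqrt M$ tends to the standard normal law as $k,n-k\to\infty$ (Mann and Whitney, 1947). Its second moment is 1, so $\mathbb E|S|\sim\sqrt{2M/\pi}$. Hence $w\sim\binom nk/\sqrt{2\pi M}$. ∎

### 5.3. An Order with a Bottleneck

The constants 2 and 1 do not hold for all priority orders. Let $1\prec2\prec i$ for every $i\ge3$, with no relations among $3,\dots,n$. The heights are $1,2,3,\dots,3$, so $\theta\to1/3$ and $W\sim\frac13\binom nj$, where $j=\lfloor n/2\rfloor$.

The level $\sum h_ix_i=3j$ has $\binom{n-1}j\sim\frac32W$ vertices. The next level has $\binom{n-2}j\sim\frac34W$ vertices. Therefore
$$\log_2N(\Pi)\ge\big(\tfrac32-o(1)\big)W,\qquad Q(\Pi)\ge\big(\tfrac94-o(1)\big)W.$$

## 6. Concluding Remarks

Up to a constant factor, known priorities divide the cost of reconstruction by the root mean square of the heights of the constraints. Whenever this saving tends to infinity, the statement is asymptotically exact. The same factor governs the logarithm of the size of the class. Even a complete ranking saves only a factor of order $n$, so the polynomial complexity of KK-MBF depends on the full strength of the lexicographic rule.

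Our results are asymptotic, and two finer questions remain open. We do not know whether, for all large $n$, the complexity $Q_n$ equals the size of the two central levels exactly, as it does in Hansel's theorem. It does not for $n=2$, where the poset is a chain of four vertices. Also, Corollary 1 determines $\log_2R_n$ asymptotically, but not $R_n$ itself.
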